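\documentclass[11pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\med}{\operatorname{med}}
\newcommand{\mis}{\operatorname{mis}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\cost}{\operatorname{cost}}
\newcommand{\Segment}{\operatorname{Segment}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\begin{document}

\title[$\ell_0$-gradient least squares in near-linear time]{Near-optimal $\ell_0$-gradient least squares in near-linear time, on lattices of every dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

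\begin{abstract}
We study least squares with an $\ell_0$ penalty on the discrete gradient, also called the Potts or piecewise-constant Mumford--Shah problem, on a lattice with $p$ vertices. For direct observations, alpha expansion minimizes this objective within a factor of $2$. We show that in every fixed dimension it can be minimized within a factor of $1+\varepsilon$ in time $p(\log p)^{\operatorname{poly}(1/\varepsilon)}$, for all data and all penalty values. For undersampled linear measurements satisfying a cut-restricted isometry property, logarithmically many iterations of the same cost give a $(1+\varepsilon)$-approximate global minimizer, at the penalty values used for signal recovery. The main step is a rule, computed from the data alone, that moves each vertex away from the unknown optimal interfaces. A martingale argument shows that the errors of this rule are summable over all scales.
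\end{abstract}

\maketitle

\section{Introduction}

Let $x_*\in\R^p$ be an image, a volume, or another signal on the $d$-dimensional lattice, and suppose that we are given $y=Ax_*+w\in\R^n$. When $x_*$ is close to piecewise constant, a natural estimate is a minimizer of
\begin{equation}\label{eq:F}
F(x)=\|y-Ax\|^2+\lambda\|\nabla x\|_0,
\end{equation}
where $\|\nabla x\|_0$ counts the edges whose endpoints receive different values. This objective goes back to Geman and Geman \cite{GG} and Mumford and Shah \cite{MS}. It is non-convex and is often replaced by its total-variation relaxation. We ask how well $F$ itself can be minimized.

For $A=I$ and $d=1$, dynamic programming is exact \cite{AL}. For $A=I$ and $d\ge2$, the best published ratio that we know is $2$. It is attained on any graph by alpha expansion \cite{BVZ,FG} or by linear programming \cite{KT}, after discretizing the values. For general graphs and vertex costs this ratio is optimal under the Unique Games Conjecture \cite{MNRS}. On planar graphs there are approximation schemes for multiway cut \cite{BHKM} and for the maximization form of Markov random field inference \cite{JS,FLM}. Applied to \eqref{eq:F}, the latter allow an error of order $\varepsilon\lambda p$, which can be far larger than $\min F$.

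For arbitrary $A$ the problem is NP-hard already on the line (see \cite{AW}), and the splitting methods used in imaging \cite{SWFU,KSW} have no approximation ratio. Xu and Fan \cite{XF} combined gradient steps, alpha expansion and a decreasing penalty in an algorithm called ITALE. They proved that it estimates $x_*$ at the optimal rate when $A$ has a cut-restricted isometry property (cRIP); see also \cite{XFN}. They regard the iterates as approximate minimizers of \eqref{eq:F}, but their theorems concern the estimation error. How close one can come to the minimum was left open.

We show that on lattices one can come arbitrarily close, in near-linear time. For $A=I$, every fixed $d$, and all $y$ and $\lambda$, we compute $\hat x$ with
\begin{equation}\label{eq:goal}
F(\hat x)\le(1+\varepsilon)\min F
\qquad\text{in time}\qquad p\,(\log p)^{\operatorname{poly}(1/\varepsilon)}
\end{equation}
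(Theorem \ref{thm:direct}). The same guarantee holds for cRIP designs after logarithmically many iterations, each of this cost plus one multiplication by $A$ and one by $A^{\mathsf T}$ (Theorem \ref{thm:indirect}). For example, if $\|\nabla x_*\|_0=s_*$ and $\lambda\asymp\|w\|^2/s_*$ as in \cite{XF}, then
\[n\gtrsim\varepsilon^{-2}s_*\log(1+p/s_*)\]
Gaussian measurements suffice.

Our starting point is the randomly shifted dissection of Arora \cite{Ar}. We cut the lattice recursively into cubes and run a dynamic program over descriptions of the solution on their faces. The difficulty is that an optimal interface meets a face in a set of dimension $d-2$, which may be rough at every scale. Describing it at relative resolution $\delta$ loses a fraction $\delta$ of the objective at each of $\log p$ levels. This forces $\delta\approx\varepsilon/\log p$, and the number of descriptions is then exponential in a power of $\log p$ that grows with $d$. Three ideas let us keep $\delta$ independent of $p$.
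\begin{itemize}
\item Because the loss is quadratic, Haar thresholding replaces the data by a piecewise-constant vector $b$ with $\lambda\|\nabla b\|_0=O_\varepsilon(\min F)$, while barely changing the problem. This step is in the spirit of weak regularity \cite{FK}. The estimate behind it is a relative of the inequalities in \cite{CDPX,Le}.
\item Where an optimal interface has few jumps of $b$ near it, it can be moved onto a coarse mesh, and the recursion stops.
\item Everywhere else, the jumps of $b$ reveal the interface. From each vertex we send out a \emph{probe} that takes steps of doubling length and avoids these jumps. At most places and scales it cannot cross an interface, so a bounded number of probe locations describes a whole face. The exceptional places are counted by a martingale. This is a quantitative differentiation argument, in the tradition of \cite{DS,CKN}.
\end{itemize}
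The outer iteration, with its decreasing penalty, follows \cite{XF}. The dependence of our running time on $\varepsilon$ and $d$ is severe, and we do not propose the algorithm for practical use.

\section{Model and algorithm}\label{sec:alg}

Fix $d\ge2$. The graph is the nearest-neighbor lattice on $V=\{1,\dots,N\}^d$, with $N\ge2$ and $p=N^d$. Constants $C,c>0$ depend only on $d$ and may change from line to line. Logarithms are to base $2$, and $\|\cdot\|$ is the Euclidean norm. Running times count arithmetic operations, comparisons, square roots and roundings of real numbers.

An edge $e$ in direction $j$ joins its \emph{base} $e^-$ to the vertex $e^+$ whose $j$th coordinate is larger by one. It is a \emph{jump} of $x$ if $x_{e^-}\ne x_{e^+}$. An edge is \emph{inside} a vertex set $U$ if both ends are in $U$, and belongs to $\partial U$ if exactly one end is. We write
\[P(x)=\|\nabla x\|_0,\qquad F_b(x)=\|x-b\|^2+\lambda P(x),\]
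and note that $P(x\pm x')\le P(x)+P(x')$.

\subsection{The outer iteration}
Bisect $V$ repeatedly in all coordinates, as evenly as possible, for $\lceil\log N\rceil$ rounds, discarding empty boxes. A box $q$ obtained after $k$ rounds has sides within a factor $2$ of $\ell(q)=N2^{-k}$, and the last boxes are single vertices. For $r\in\R^p$, the \emph{detail} $D_qr$ vanishes outside $q$. On each child of $q$ it equals the mean of $r$ on that child minus the mean of $r$ on $q$. The details and the constant vector $\bar r$ of the overall mean form an orthogonal decomposition of $r$. Define
\[\cH_\tau r=\bar r+\sum_{q:\ \|D_qr\|^2>\tau\ell(q)^{d-1}}D_qr.\]

Algorithm \ref{alg:outer} alternates a thresholded gradient step with a subroutine $\Segment(b,\lambda,\zeta)$. The task of the subroutine is to return $\hat x$ with
\begin{equation}\label{eq:segment}
F_b(\hat x)\le\min F_b+\zeta\lambda P(b).
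\end{equation}

\begin{algorithm}[t]
\caption{Outer iteration}\label{alg:outer}
\begin{algorithmic}[1]
\REQUIRE $y$, $A$, $\lambda$, accuracy $\varepsilon$, sparsity level $s$, initial values $x_0$ and $\lambda_0\ge\lambda$
\STATE $J\gets\lceil\log(\lambda_0/\lambda)\rceil+\lceil\log(4s/\varepsilon)\rceil$
\FOR{$k=0,\dots,J-1$}
\STATE $v_k\gets\cH_{\varepsilon^2\lambda_k}\big(A^{\mathsf T}(y-Ax_k)\big)$
\STATE $x_{k+1}\gets\Segment(x_k+v_k,\lambda_k,\varepsilon^3)$
\STATE $\lambda_{k+1}\gets\max(\lambda,\lambda_k/2)$
\ENDFOR
\ENSURE whichever of $x_J$ and the best constant vector has the smaller value of $F$
\end{algorithmic}
\end{algorithm}

\subsection{The subroutine}\label{sec:sub}
Rescaling $b$, we take $\lambda=1$. By the reductions in Appendix \ref{app:reduce}, we may assume that $b$ is a non-constant vector on a torus $(\Z/m\Z)^d$, where $m\ge4$ is a power of two, and that its jumps are not concentrated. To state the last condition, let $\nu(U)$ be the number of jumps of $b$ based in $U$, and let $B(z,r)$ be the set of vertices within $\ell_\infty$ distance $r$ of $z$. We assume
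\begin{equation}\label{eq:spread}
\nu(B(z,r))\le Tr^{d-1}\quad\text{for all $z$ and $r\ge1$},\qquad T=C/\zeta.
\end{equation}
The subroutine uses an even integer $K$, which is a large constant multiple of $T$, and a power of two $\delta$ of order $\zeta^{C}$. Put $L=\log m$, $\xi=\zeta/L$ and $D=(2/\delta)^d$.

\subsubsection*{Probes}
For $h=1,2,4,\dots$, let $\phi_h(z)=h^{-d}\prod_j(1-|z_j|/h)_+$. Its integer translates sum to one. For $h\le\delta m$ and $z\in h\Z^d$, call $z'\in2h\Z^d$ \emph{quiet} if
\[\|z'-z\|_\infty\le2Kh\qquad\text{and}\qquad\nu(B(z',3h))\le(8/K)^d\,\nu(B(z,3Kh)).\]
Every orthant at $z$ contains a quiet point with
\begin{equation}\label{eq:orthant}
Kh\le|z_j'-z_j|\le2Kh\quad\text{for all }j.
\end{equation}
Indeed, it contains at least $(K/2)^d$ points of $2h\Z^d$ satisfying \eqref{eq:orthant}. Their balls $B(z',3h)$ lie in $B(z,3Kh)$ and cover no vertex more than $4^d$ times.

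Let $\pi_h(z)$ be a quiet point minimizing
\[I_h(z,z')=\int_0^1(\nu*\phi_h)\big(z+t(z'-z)\big)\,dt.\]
The probe of a vertex $i$ is the sequence $z_1(i)=i$, $z_{2h}(i)=\pi_h(z_h(i))$. It satisfies $\|z_h(i)-i\|_\infty<2Kh$. We also let $\med_h(z)$ be a median of the values $b_i$ with weights $\phi_h(z-i)$.

\subsubsection*{States}
Translate the dyadic decomposition of the torus by a uniformly random vertex. For a cube $Q$ of side $\ell\le m/2$ in this decomposition, put
\[h(Q)=\max(1,\delta\ell),\qquad Z_Q=\{z_{h(Q)}(e^-):e\in\partial Q\}.\]
Then $|Z_Q|\le(\delta^{-1}+4K+3)^d\le D$. A \emph{state} is a function $\sigma:Z_Q\to\R$, and we write $\sigma(e)=\sigma(z_{h(Q)}(e^-))$.

A \emph{cut} of $Q$ is a set $\Gamma$ of edges meeting $Q$. A vector $u\in\R^Q$ is \emph{feasible} for $(\Gamma,\sigma)$ if all its jumps inside $Q$ belong to $\Gamma$, and it equals $\sigma(e)$ at the inner end of every $e\in\partial Q\setminus\Gamma$. Set
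\[\cost_Q(\Gamma,\sigma)=|\Gamma|+\min\Big\{\sum_{i\in Q}(u_i-b_i)^2:\ u\text{ feasible}\Big\}\in[0,\infty].\]
This is computed in time $O(\ell^d)$ from the connected components left after deleting $\Gamma$.

The \emph{net} $\cN_Q$ consists of the following states. For each power of two $\Delta$ with
\[\xi^2m^{-d}/4\le\Delta^2D^2\ell^d\le2d\xi^2m^d,\]
it contains all $\sigma:Z_Q\to\Delta\Z$ with $|\sigma-\med_{h(Q)}|\le D^2\Delta/\xi$. Thus $|\cN_Q|\le CL(3D^2/\xi)^D$.

\subsubsection*{Candidates}
Algorithm \ref{alg:inner} builds a list $\cL_Q$ of cuts for each cube, choosing among two kinds of candidates.
\begin{itemize}
\item \emph{Mesh candidates.} Divide $Q$ into cells of side $h(Q)$, and let $\beta$ be a most frequent value of $b$ on $Q$. A \emph{facet} is the set of edges between two adjacent cells. Group the edges $e\in\partial Q$ into \emph{classes} according to the cell of the inner end and the point $z_{h(Q)}(e^-)$. A mesh candidate consists of all jumps of $b$ inside $Q$, all edges of $\partial Q$ with $b\ne\beta$ at the inner end, and an arbitrary union of facets and classes.
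\item \emph{Merged candidates.} If $\ell\ge2$, take one cut from the list of each child of $Q$, and let $h'$ be the value of $h(\cdot)$ for the children. A merged candidate is the union of these cuts and a set $\{e\in\partial Q:z_{h'}(e^-)\in Y\}$, with $Y$ arbitrary.
\end{itemize}

\begin{algorithm}[t]
\caption{One run of $\Segment$ on a torus satisfying \eqref{eq:spread}}\label{alg:inner}
\begin{algorithmic}[1]
\STATE Compute the probes and medians, and draw the random translation.
\FOR{each cube $Q$ of side $1,2,\dots,m/2$, in increasing order of side}
\STATE For each $\sigma\in\cN_Q$, put into $\cL_Q$ a candidate minimizing $\cost_Q(\cdot,\sigma)$.
\ENDFOR
\STATE For each choice of one listed cut per cube of side $m/2$, delete these cuts from the torus and average $b$ over each connected component.
\ENSURE the vector so obtained with the smallest value of $F_b$
\end{algorithmic}
\end{algorithm}

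\section{Approximation guarantees}\label{sec:main}

Our main technical result is that the subroutine achieves its task. We prove it in Section \ref{sec:analysis}.

\begin{theorem}\label{thm:segment}
For every $b\in\R^p$, $\lambda>0$, $\zeta\in(0,1/2)$ and integer $t\ge1$, a vector satisfying \eqref{eq:segment} can be computed, with probability at least $1-2^{-t}$, in time $tp(\log p)^{\zeta^{-C}}$.
\end{theorem}

In Algorithm \ref{alg:outer} we take $t=\lceil\log(pJ)\rceil$, so that all calls succeed with probability at least $1-1/p$. The proofs in this section are on that event.

\subsection{One iteration}
The part of a vector that thresholding discards is almost orthogonal to every piecewise-constant vector. The following lemma is proved in Appendix \ref{app:haar}.

\begin{lemma}\label{lem:haar}
Let $r,r',z\in\R^p$, $\tau>0$ and $v=\cH_\tau r$. Then
\begin{enumerate}
\item[(a)] $\|v\|^2=\langle r,v\rangle$ and $P(v)\le C\|v\|^2/\tau$;
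\item[(b)] $|\langle r-v,z\rangle|\le C\|z\|\sqrt{\tau P(z)}$;
\item[(c)] $\|\cH_\tau(r+r')\|^2\le4\|\cH_{\tau/4}r\|^2+4\|r'\|^2$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:step}
Let $a,u\in\R^p$, $\varepsilon\in(0,1/2)$, $v=\cH_{\varepsilon^2\lambda}(a-u)$ and $b=u+v$. Suppose that $x^+$ satisfies \eqref{eq:segment} with $\zeta=\varepsilon^3$. For any $x$, put $R=\|x-u\|^2+\|v\|^2+\lambda P(x)+\lambda P(u)$. Then
\[F_a(x^+)\le F_a(x)+C\varepsilon R,\qquad\|x^+-u\|^2+\lambda P(x^+)\le CR.\]
\end{lemma}

\begin{proof}
Lemma \ref{lem:haar}(a) gives $\lambda P(b)\le CR/\varepsilon^2$. Since $F_b(x)\le2R$, we get
\[F_b(x^+)\le F_b(x)+C\varepsilon R\le CR.\]
This implies the second claim, and also $\|x^+-x\|^2+\lambda P(x^+-x)\le CR$. Now
\[F_a(x^+)-F_a(x)=F_b(x^+)-F_b(x)-2\langle a-b,x^+-x\rangle,\]
and the inner product is at most $C\varepsilon R$ in absolute value by Lemma \ref{lem:haar}(b).
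\end{proof}

\subsection{Direct measurements}

\begin{theorem}\label{thm:direct}
Let $A=I$, $y\in\R^p$, $\lambda>0$ and $0<\varepsilon\le c$. Algorithm \ref{alg:outer}, with $x_0=y$, $\lambda_0=\lambda$ and $s=dp$, runs in time $p(\log p)^{\varepsilon^{-C}}$. With probability at least $1-1/p$, its output satisfies
\begin{equation}\label{eq:direct}
F(\hat x)\le\min F+C\varepsilon\Big(\lambda P(x_*)+\|\cH_{\varepsilon^2\lambda/4}(y-x_*)\|^2\Big)\quad\text{for every }x_*\in\R^p.
\end{equation}
In particular, $F(\hat x)\le(1+C\varepsilon)\min F$.
\end{theorem}

Rescaling $\varepsilon$ gives \eqref{eq:goal}. For noisy data, \eqref{eq:direct} says more than \eqref{eq:goal}. Suppose that $y-x_*$ is standard Gaussian noise and $\lambda\ge C\varepsilon^{-2}\log p$. Each detail has at most $2^d$ degrees of freedom, so with high probability all details are discarded. The optimization error is then at most $C\varepsilon\lambda(P(x_*)+1)$, although the noise has squared norm about $p$.

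\begin{proof}[Proof of Theorem \ref{thm:direct}]
Let $w=y-x_*$, let $\cE$ be the bracket in \eqref{eq:direct}, and let $x^\circ$ minimize $F$. For any $x$, with $z=x-x_*$, Lemma \ref{lem:haar}(b) gives
\[|\langle w,z\rangle|\le\sqrt{\cE}\,\|z\|+C\varepsilon\big(\|z\|^2+\lambda P(x)+\cE\big).\]
We have $F(x)-\|w\|^2=\|z\|^2+\lambda P(x)-2\langle w,z\rangle$ and $F(x^\circ)\le\|w\|^2+\cE$. For small $\varepsilon$, it follows that
\begin{equation}\label{eq:coercive}
\|x-x_*\|^2+\lambda P(x)\le2\big(F(x)-F(x^\circ)\big)+C\cE.
\end{equation}

Put $G_k=F(x_k)-F(x^\circ)$, and apply Lemma \ref{lem:step} with $a=y$, $u=x_k$ and $x=x^\circ$. Lemma \ref{lem:haar}(c) gives $\|v_k\|^2\le4\cE+4\|x_k-x_*\|^2$. Hence \eqref{eq:coercive} gives $R\le C(G_k+\cE)$, and
\[G_{k+1}\le G_k/2+C\varepsilon\cE.\]
Since $G_0\le\lambda dp$, we obtain $G_J\le C\varepsilon\cE+\varepsilon\lambda$.

If $x^\circ$ is constant, the output is optimal. Otherwise $\lambda\le\lambda P(x^\circ)\le C\cE$ by \eqref{eq:coercive}, and \eqref{eq:direct} follows. The last claim is the case $x_*=x^\circ$, since thresholding does not increase the norm. The running time follows from Theorem \ref{thm:segment}.
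\end{proof}

\subsection{Indirect measurements}
We use the condition introduced by Xu and Fan.

\begin{definition}[\cite{XF}]
Let $\kappa\ge0$, and let $\rho:[0,\infty)\to[0,\infty)$ be nondecreasing and concave. The matrix $A$ has the $(\kappa,\rho)$-cRIP if $\big|\|Az\|-\|z\|\big|\le\big(\kappa+\sqrt{\rho(P(z))}\big)\|z\|$ for all non-constant $z$.
\end{definition}

\begin{theorem}\label{thm:indirect}
Let $0<\varepsilon\le c$ and $s\ge d$. Suppose that $A$ has the $(\kappa,\rho)$-cRIP, and that
\[\kappa+\sqrt{\rho(s)}\le c\varepsilon,\qquad\min F\le\lambda s.\]
Run Algorithm \ref{alg:outer} with $x_0=0$ and $\lambda_0=\max(\lambda,\|y\|^2/s)$. With probability at least $1-1/p$,
\[F(\hat x)\le(1+C\varepsilon)\min F.\]
The number of iterations is $J=O\big(\log((s+\|y\|^2/\lambda)/\varepsilon)\big)$. Each uses one multiplication by $A$, one by $A^{\mathsf T}$, and $p(\log p)^{\varepsilon^{-C}}\log J$ further operations.
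\end{theorem}

By \cite[Section 3]{XF}, a matrix with independent $\mathcal N(0,1/n)$ entries has the cRIP with high probability, with $\kappa=0$ and $\rho(s)=Cs\log(1+dp/s)/n$. The theorem also covers the weighted Fourier designs treated there.

If $y=Ax_*+w$, the condition on $\min F$ holds with $s=\max(d,P(x_*)+\|w\|^2/\lambda)$. In that case $P(\hat x-x_*)\le3s$, and the cRIP gives $\|\hat x-x_*\|^2\le C(\|w\|^2+\lambda P(x_*))$. So for $\lambda\asymp\|w\|^2/P(x_*)$, the output also has the recovery guarantee of ITALE.

\begin{proof}[Proof of Theorem \ref{thm:indirect}]
By concavity of $\rho$,
\begin{equation}\label{eq:rip}
\big|\|Az\|-\|z\|\big|\le c\varepsilon\sqrt{1+P(z)/s}\,\|z\|.
\end{equation}
This holds for constant $z$ too, as one sees by perturbing a corner vertex and using $s\ge d$.

Let $x^\circ$ minimize $F$, and let $F^k$ be the objective with penalty $\lambda_k$. Then $F^k(x^\circ)\le\lambda_ks$. We show by induction that $F^k(x_k)\le4\lambda_ks$, which is true for $k=0$.

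Assume it for $k$. Lemma \ref{lem:haar}(a) gives $\|v_k\|^2=\langle y-Ax_k,Av_k\rangle$ and $P(v_k)\le C\|v_k\|^2/(\varepsilon^2\lambda_k)$. By \eqref{eq:rip},
\[\|v_k\|\le\sqrt{F^k(x_k)}\,\Big(2+\frac{Cc\|v_k\|}{\sqrt{\lambda_ks}}\Big).\]
For small $c$ this yields $\|v_k\|^2\le16F^k(x_k)$. Also $P(x^\circ-x_k)\le5s$, so $\|x^\circ-x_k\|^2\le2\|A(x^\circ-x_k)\|^2$.

Apply Lemma \ref{lem:step} with penalty $\lambda_k$, $u=x_k$, $x=x^\circ$ and $a=x_k+A^{\mathsf T}(y-Ax_k)$. The bounds above give
\[R\le C\big(F^k(x^\circ)+F^k(x_k)\big)\le C\lambda_ks.\]
Thus $z=x^\circ-x_k$ and $z=x_{k+1}-x_k$ both satisfy $P(z)\le Cs$ and $\|z\|^2\le CR$. By \eqref{eq:rip}, both satisfy $\big|\|z\|^2-\|Az\|^2\big|\le C\varepsilon R$. For every $z$,
\[\|x_k+z-a\|^2-\|y-A(x_k+z)\|^2=\|z\|^2-\|Az\|^2+\text{a constant independent of }z.\]
Lemma \ref{lem:step} therefore gives, for a constant $C_1$,
\begin{equation}\label{eq:recursion}
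F^k(x_{k+1})\le(1+C_1\varepsilon)F^k(x^\circ)+C_1\varepsilon F^k(x_k).
\end{equation}
If $C_1\varepsilon\le1/5$, the right side is at most $2\lambda_ks\le4\lambda_{k+1}s$. Since $F^{k+1}\le F^k$, the induction is complete.

The last $\lceil\log(4s/\varepsilon)\rceil$ iterations have $\lambda_k=\lambda$. Iterating \eqref{eq:recursion} over them gives $F(x_J)\le(1+3C_1\varepsilon)F(x^\circ)+\varepsilon\lambda$. Either $x^\circ$ is constant and the output is optimal, or $\lambda\le F(x^\circ)$.
\end{proof}

\section{Analysis of the subroutine}\label{sec:analysis}

We begin with two counting facts.

\begin{lemma}\label{lem:paths}
Let $u$ be a vector on the lattice or the torus.
\begin{enumerate}
\item[(a)] For a vertex set $U$ and $o\in\Z^d$ with $\|o\|_\infty\le r$, the number of $i\in U$ with $u_i\ne u_{i+o}$ is at most $dr$ times the number of jumps of $u$ based within distance $r$ of $U$.
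\item[(b)] If a box has sides at most $r$ and there are $k$ jumps of $u$ inside it, then $u$ takes a single value at all but at most $rk$ of its vertices.
\end{enumerate}
\end{lemma}

\begin{proof}
Join two vertices by correcting their coordinates in order. If their values differ, this path contains a jump. In (a), each edge lies on at most $dr$ of the paths from $i$ to $i+o$. In a box $B$, each edge lies on the paths of at most $r|B|$ ordered pairs. So some vertex of $B$ disagrees with at most $rk$ others.
\end{proof}

We now work in the setting of Section \ref{sec:sub} and fix a minimizer $x$ of $F_b$. Call an edge \emph{marked} if it is a jump of $x$ or of $b$, and let $\mu(U)$ count the marked edges based in $U$. Compare $x$ with the vector obtained by replacing it by $b$, either everywhere or on one ball. With \eqref{eq:spread}, this gives
\begin{equation}\label{eq:density}
F_b(x)\le P(b),\qquad\mu(\text{torus})\le2P(b),\qquad\mu(B(z,r))\le CTr^{d-1}\quad(r\ge1).
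\end{equation}

\subsection{Probes rarely cross interfaces}
The local frequency of a value $\alpha$ is
\[f_h^\alpha(z)=\sum_{i:\,x_i=\alpha}\phi_h(z-i).\]
We want the probe of $i$ to maintain $f_h^{x_i}(z_h(i))\ge7/8$, which holds at $h=1$.

There is a constant $c_*>0$ with the following property. If a ball $B$ of radius $r$ contains $B(z,h)$ and $B(z',2h)$, then
\begin{equation}\label{eq:pure}
r\mu(B)\le c_*h^d\ \text{ and }\ f_h^\alpha(z)\ge\tfrac12\qquad\Longrightarrow\qquad f_{2h}^\alpha(z')\ge\tfrac78.
\end{equation}
Indeed, by Lemma \ref{lem:paths}(b) one value is taken at all but $3c_*h^d$ vertices of $B$. It must be $\alpha$, which is taken at least $h^d/2$ times.

The analysis uses the parameters
\[c_0=c_*/(4K),\qquad\theta=\zeta c_0,\qquad M=\text{the power of two in }[64dK,128dK),\]
and a small power of two $\eta$. We choose $K$ first, then $\eta$, and finally $\delta\le1/(4M)$. All these parameters and their inverses are at most $\zeta^{-C}$.

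To each marked edge $e$ attach a Euclidean vector $g(e)$. Its first coordinate is $\1\{e\text{ is a jump of }b\}$. It has one more coordinate for each value $\alpha$ of $x$ and each direction $j$, namely
\[\big(\1\{x_{e^+}=\alpha\}-\1\{x_{e^-}=\alpha\}\big)\,\1\{e\text{ has direction }j\}.\]
Thus $\|g(e)\|^2\le3$, however many values $x$ takes. Let $g_U$ be the mean of $g$ over the marked edges based in $U$, or zero if there are none.

\begin{definition}
A \emph{window} is a pair $(z,h)$, where $1\le h\le\delta m$ is a power of two and $z\in h\Z^d$. It is \emph{heavy} if $\mu(B(z,4Kh))>c_0h^{d-1}$, and \emph{poor} if $\nu(B(z,13Kh))\le\theta h^{d-1}$. It is \emph{regular} if $\eta h\ge1$ and some cube $W\supset B(z,13Kh)$ of side $Mh$, divided into cubes $q$ of side $\eta h$, satisfies
\begin{equation}\label{eq:regular}
\sum_{q\subset W}\mu(q)\|g_q-g_W\|^2\le\eta^2h^{d-1}.
\end{equation}
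\end{definition}

\begin{lemma}\label{lem:probe}
Suppose that the window $(z,h)$ is not heavy, or that it is regular and not poor. If $f_h^\alpha(z)\ge7/8$, then $f_{2h}^\alpha(\pi_h(z))\ge7/8$.
\end{lemma}

\begin{proof}
If the window is not heavy, apply \eqref{eq:pure} to $B(z,4Kh)$. Otherwise, let $W$ be as in \eqref{eq:regular}. Let $\chi=\nu(W)/\mu(W)$ be the first coordinate of $g_W$, and let $\gamma_j\in[-1,1]$ be its $(\alpha,j)$ coordinate. By \eqref{eq:density}, and because the window is not poor,
\[\mu(W)\le CTM^{d-1}h^{d-1},\qquad\theta/(CTM^{d-1})\le\chi\le1.\]

We first show that the gradient of $f=f_h^\alpha$ is nearly a fixed vector times the known function $\nu*\phi_h$. Let $\psi$ be supported in $W$, bounded by $1$, and $(d/h)$-Lipschitz. Replace $\psi$ by a constant on each $q$, and use Cauchy--Schwarz with \eqref{eq:regular}. This gives
\begin{equation}\label{eq:test}
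\Big\|\sum_{e\text{ marked}}\psi(e^-)\big(g(e)-g_W\big)\Big\|\le C\eta\mu(W)+\eta\sqrt{\mu(W)h^{d-1}}\le\omega\chi h^{d-1},
\end{equation}
where $\omega=C\eta(TM^{d-1})^2/\theta$. In the first coordinate, \eqref{eq:test} reads
\begin{equation}\label{eq:proportional}
\Big|\frac1\chi\int\psi\,d\nu-\int\psi\,d\mu\Big|\le\omega h^{d-1}.
\end{equation}

The function $f$ is continuous, and multilinear on each unit cube. Summation by parts shows that
\[\partial_jf(\bar z)=\sum_{e\text{ marked}}g(e)_{\alpha,j}\,\phi_h(\bar z^{(j)}-e^-),\]
where $\bar z^{(j)}$ is $\bar z$ with its $j$th coordinate rounded down. Let $\|\bar z-z\|_\infty\le2Kh$. Undoing the rounding changes the sum by at most $h^{-d-1}\mu(W)\le\omega/h$, since $1/h\le\eta$. Applying \eqref{eq:test} and \eqref{eq:proportional} to $\psi=h^d\phi_h(\bar z-\cdot)$, we find
\[\partial_jf(\bar z)=\gamma_j\,(\nu*\phi_h)(\bar z)/\chi+O(\omega/h).\]
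Integrating along a segment, for every quiet point $z'$ we have
\begin{equation}\label{eq:increment}
f(z')-f(z)=\langle\gamma,z'-z\rangle\,I_h(z,z')/\chi+O(K\omega).
\end{equation}

Choose a quiet point $z''$ satisfying \eqref{eq:orthant} in the orthant of $\gamma$, so that $\langle\gamma,z''-z\rangle\ge Kh\|\gamma\|_1$. Since $f(z'')-f(z)\le1/8$, equation \eqref{eq:increment} gives
\[Kh\|\gamma\|_1I_h(z,z'')/\chi\le1/8+O(K\omega).\]
The point $z'=\pi_h(z)$ has $I_h(z,z')\le I_h(z,z'')$ and $|\langle\gamma,z'-z\rangle|\le2Kh\|\gamma\|_1$. Using \eqref{eq:increment} again,
\[f(z')\ge7/8-1/4-O(K\omega).\]

It remains to see that $x$ has few jumps near $z'$. Apply \eqref{eq:proportional} to a cutoff between $B(z',2h)$ and $B(z',3h)$, and to a cutoff between $B(z,3Kh)$ and $B(z,4Kh)$. As $z'$ is quiet,
\[\mu(B(z',2h))\le(8/K)^d\mu(B(z,4Kh))+2\omega h^{d-1}\le(CT/K+2\omega)h^{d-1}.\]
Choose $K$ so that $CT/K\le c_*/4$, and then $\eta$ so that $K\omega$ is a small enough constant. Then $f(z')\ge1/2$, and \eqref{eq:pure} applies to the ball $B(z',2h)$ with both centers equal to $z'$.
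\end{proof}

The next bound is summed over all scales and has no factor of $\log m$.

\begin{lemma}\label{lem:packing}
The sum of $h^{d-1}$ over all heavy windows $(z,h)$ that are not regular is at most $\Lambda P(b)$, where $\Lambda\le\zeta^{-C}$ does not depend on $\delta$.
\end{lemma}

\begin{proof}
At any one scale, the heavy windows contribute at most $c_0^{-1}\sum_z\mu(B(z,4Kh))\le CK^dP(b)/c_0$. This handles the $\log(1/\eta)$ scales with $\eta h<1$.

For the other scales, take a randomly translated dyadic decomposition, and let $S(r)$ be the sum of $\mu(q)\|g_q\|^2$ over its cubes $q$ of side $r$. The means $g_q$ form a martingale. So $S$ is nonincreasing, with values in $[0,6P(b)]$, and the left sides of \eqref{eq:regular} for the cubes $W$ of side $Mh$ add up to $S(\eta h)-S(Mh)$.

A given ball $B(z,13Kh)$ lies in one such cube with probability at least $1-26dK/M\ge1/2$. If $(z,h)$ is not regular, that cube violates \eqref{eq:regular}. Each cube contains $M^d$ points of $h\Z^d$. Hence
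\[\tfrac12\eta^2h^{d-1}\,\#\{z:(z,h)\text{ is not regular}\}\le M^d\,\E\big[S(\eta h)-S(Mh)\big].\]
Summed over $h$, the right side telescopes to at most $6M^d\log(M/\eta)P(b)$.
\end{proof}

\subsection{Stopping and boundary errors}
Heavy poor windows need not obey such a bound, so we stop the recursion near them. Go through them in decreasing order of $h$, and select a maximal family $(z^k,h_k)$ for which the balls $B(z^k,4Kh_k)$ are disjoint. Then
\begin{equation}\label{eq:vitali}
\sum_kh_k^{d-1}\le2P(b)/c_0.
\end{equation}
For every heavy poor window $(z,h)$, the ball $B(z,4Kh)$ lies in one of the balls $B_k=B(z^k,12Kh_k)$. Neither the probes nor this family depend on the translation drawn in Algorithm \ref{alg:inner}.

A cube of the algorithm's decomposition is \emph{stopped} if, for some $k$, it has side $h_k$ and contains a vertex within distance $1$ of $B_k$. A cube of side at most $m/2$ is \emph{visited} if it is not strictly contained in a stopped cube. A visited cube is \emph{terminal} if it is stopped or has side $1$. The terminal cubes partition the torus.

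Let $\alpha_h(z)$ be the value with $f_h^\alpha(z)\ge7/8$ if there is one, and $\med_h(z)$ otherwise. The \emph{true state} $\sigma_Q$ is the restriction of $\alpha_{h(Q)}$ to $Z_Q$. Its error is
\[\mis(Q)=\#\{e\in\partial Q:\sigma_Q(e)\ne x_{e^-}\},\]
which is zero when $h(Q)=1$.

\begin{lemma}\label{lem:mis}
For $\delta$ small enough, $\E\sum_{Q\text{ visited}}\mis(Q)\le\zeta P(b)$.
\end{lemma}

\begin{proof}
Say that a vertex $i$ \emph{fails at scale} $h$ if $f_h^{x_i}(z_h(i))<7/8$. For cubes of side $\ell$, only edges whose base fails at scale $\delta\ell$ contribute. For a fixed $i$, the expected number of pairs $(Q,e)$ with $Q$ of side $\ell$, $e\in\partial Q$ and $e^-=i$ is $2d/\ell$.

Suppose that $i$ fails at scale $\delta\ell$, and let $2h'$ be the first scale at which it fails. By Lemma \ref{lem:probe}, the window $(z_{h'}(i),h')$ is heavy, and it is poor or not regular. Its center is within distance $2Kh'$ of $i$.

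A heavy window of scale $h'$ that is not regular is therefore responsible for an expected error of at most
\[\sum_{\ell>h'/\delta}C(Kh')^d/\ell\le CK^d\delta\,(h')^{d-1}.\]
By Lemma \ref{lem:packing}, these errors add up to at most $CK^d\delta\Lambda P(b)$.

In the remaining case, $i\in B_k$ for some $k$. A cube of side $\ell<h_k$ that contains $i$ or a neighbor of $i$ is not visited, so only $\ell\ge h_k$ matters. We claim that at most
\[CK^{2d}T\min(h,h_k)\,h_k^{d-1}\]
vertices of $B_k$ fail at scale $h$. For $h>h_k$, this exceeds $|B_k|$. For $h\le h_k$, a failing vertex $i$ has $x_{i+o}\ne x_i$ for at least $h^d/8$ offsets with $\|o\|_\infty\le3Kh$. By Lemma \ref{lem:paths}(a) and \eqref{eq:density}, there are at most $C(Kh)^{d+1}T(Kh_k)^{d-1}$ such pairs $(i,o)$ with $i\in B_k$. This proves the claim.

The expected contribution of $B_k$ is thus at most
\[CK^{2d}Th_k^{d-1}\sum_{\ell\ge h_k}\min(\delta,h_k/\ell)\le CK^{2d}T\,\delta\log(1/\delta)\,h_k^{d-1}.\]
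Sum over $k$ using \eqref{eq:vitali}, and take $\delta$ to be a sufficiently high power of $\zeta$.
\end{proof}

For a cube $Q$, let $P_Q$ count jumps inside $Q$, and put
\[\Phi_Q=\sum_{i\in Q}(x_i-b_i)^2+P_Q(x)+\#\{e\in\partial Q:\ x\ne\sigma_Q(e)\text{ at the inner end of }e\}.\]

\begin{lemma}\label{lem:mesh}
Each terminal cube $Q$ has a mesh candidate $\Gamma$ with $\cost_Q(\Gamma,\sigma_Q)\le\Phi_Q+\err(Q)$, where $\err(Q)\ge0$ and, for $\delta$ small enough, $\E\sum_{Q\text{ terminal}}\err(Q)\le C\zeta P(b)$.
\end{lemma}

\begin{proof}
Let $Q$ have side $\ell$, and put $h=h(Q)$ and $u=x-b$. Choose an offset uniformly from $\{0,\dots,h-1\}^d$. On each cell, let $\tilde u$ be the value of $u$ at that offset from the corner of the cell. Let $\Gamma$ be the mesh candidate that uses the facets across which $\tilde u$ jumps and the classes on which $\beta+\tilde u\ne\sigma_Q$. Then $b+\tilde u$ is feasible for $(\Gamma,\sigma_Q)$. We average its cost over the offset.

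The mean of $\sum_Q\tilde u_i^2$ is $\sum_Qu_i^2$. A facet has $h^{d-1}$ edges, and it is used only if the straight path between the two sample points contains a jump of $u$. An edge lies on at most one such path, and does so with probability at most $h^{1-d}$. So the facets contribute on average at most $P_Q(u)\le P_Q(x)+P_Q(b)$.

An edge $e\in\partial Q$ with inner end $i$ belongs to $\Gamma$ only if $x_i\ne\sigma_Q(e)$, or $b_i\ne\beta$, or $\tilde u_i\ne u_i$. The first case is counted in $\Phi_Q$. In the second case, the line of $Q$ that continues $e$ either contains a jump of $b$ or consists of $\ell$ vertices where $b\ne\beta$. By Lemma \ref{lem:paths}(b), there are at most $CP_Q(b)$ such edges. So we may take
\[\err(Q)=CP_Q(b)+\sum_{e\in\partial Q}h^{-d}\,\#\{o:\ \|o\|_\infty<h,\ u_{i+o}\ne u_i\},\]
where $i$ is the inner end of $e$. This vanishes if $\ell=1$, and its second term vanishes if $h=1$.

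The cubes stopped by index $k$ lie in $B(z^k,13Kh_k)$. Since that window is poor, their first terms add up to at most $C\theta h_k^{d-1}$. A fixed vertex is the inner end of $2d/h_k$ boundary edges in expectation. By Lemma \ref{lem:paths}(a) and \eqref{eq:density}, the second terms have expected sum at most $C\delta T(Kh_k)^{d-1}$. Now use \eqref{eq:vitali} and $\theta=\zeta c_0$.
\end{proof}

\subsection{Pruning the lists}
The true state has real values and need not belong to the net. We show that this costs only a fraction $O(\zeta/L)$ at each level. Let $3Q$ be the union of $Q$ and the surrounding cubes of the same side, and put
\[U_Q=m^{-d}+\sum_{i\in3Q}(x_i-b_i)^2.\]
By \eqref{eq:density} and $1\le P(b)\le dm^d$, we have $U_Q\le2dm^d$ and $\sum_QU_Q\le CLP(b)$.

\begin{lemma}\label{lem:prune}
For each candidate $\Gamma$ of $Q$, some $\Gamma'\in\cL_Q$ satisfies
\[\cost_Q(\Gamma',\sigma_Q)\le(1+\xi)^2\cost_Q(\Gamma,\sigma_Q)+6\xi U_Q.\]
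\end{lemma}

\begin{proof}
Let $Q$ have side $\ell$, let $h=h(Q)$, and let $z\in Z_Q$. The weights $\phi_h(z-\cdot)$ are supported in $3Q$. Suppose that $\sigma_Q(z)\ne\med_h(z)$. Then vertices of total weight at least $7/8-1/2$ have both $x_i=\sigma_Q(z)$ and $|x_i-b_i|\ge|\sigma_Q(z)-\med_h(z)|$. So in all cases
\[|\sigma_Q(z)-\med_h(z)|^2\le\tfrac83(\delta\ell)^{-d}U_Q.\]

Choose a power of two $\Delta$ with $\xi^2U_Q/4<\Delta^2D^2\ell^d\le\xi^2U_Q$. The state $\sigma_Q$ has at most $D$ distinct values. Move them to distinct points of $\Delta\Z$, each by at most $D\Delta$. The new state $\sigma'$ is within $\sqrt{3D}\,D\Delta/\xi+D\Delta\le D^2\Delta/\xi$ of the medians, so $\sigma'\in\cN_Q$.

The states $\sigma_Q$ and $\sigma'$ have the same pattern of equalities. For any cut, a vector feasible for one state therefore becomes feasible for the other after each component attached to $\partial Q$ is shifted by at most $D\Delta$. Hence either cost is at most $1+\xi$ times the other, plus $(1+1/\xi)\ell^dD^2\Delta^2\le2\xi U_Q$. Let $\Gamma'$ be the cut stored for $\sigma'$, and apply this comparison once to $\Gamma$ and once to $\Gamma'$.
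\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:segment}]
Let $\Psi_Q=\min_{\Gamma\in\cL_Q}\cost_Q(\Gamma,\sigma_Q)$. For terminal $Q$, Lemmas \ref{lem:mesh} and \ref{lem:prune} give
\[\Psi_Q\le(1+\xi)^2\big(\Phi_Q+\err(Q)\big)+6\xi U_Q.\]

Suppose that $Q$ is visited and not terminal. Take the cuts attaining $\Psi_{Q'}$ for its children $Q'$. Add the edges of $\partial Q$ on which $\sigma_Q$ differs from the true state of the adjacent child. There are at most $\mis(Q)+\sum_{Q'}\mis(Q')$ of these. The result is a merged candidate, because the probe location at scale $h(Q)$ is a function of its location at scale $h(Q')$. The true states of two children agree on their shared edges, so the feasible vectors of the children combine into one for $Q$. By Lemma \ref{lem:prune},
\[\Psi_Q\le(1+\xi)^2\Big(\mis(Q)+\sum_{Q'}\big(\Psi_{Q'}+\mis(Q')\big)\Big)+6\xi U_Q.\]

In the same way, the output $\hat x$ of Algorithm \ref{alg:inner} has $F_b(\hat x)\le\sum\Psi_Q$, summed over the cubes of side $m/2$. Unrolling the recursion,
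\[F_b(\hat x)\le(1+\xi)^{2L}\Big(\sum_{Q\text{ terminal}}\big(\Phi_Q+\err(Q)\big)+\sum_{Q\text{ visited}}\big(2\mis(Q)+6\xi U_Q\big)\Big).\]

Consider an edge $e$ between two terminal cubes. If it is counted in $\Phi_Q$ for the cube containing $e^-$, it is counted in $\mis(Q)$. If it is counted in $\Phi_Q$ for the cube containing $e^+$, it is counted in $\mis(Q)$ or is a jump of $x$. Thus $\sum\Phi_Q\le F_b(x)+\sum\mis(Q)$, with both sums over terminal cubes. Lemmas \ref{lem:mis} and \ref{lem:mesh}, with $\xi L=\zeta$ and $F_b(x)\le P(b)$, now give
\begin{equation}\label{eq:expected}
\E F_b(\hat x)\le\min F_b+C\zeta P(b).
\end{equation}

Each net and each list has size at most $L^{\zeta^{-C}}$. A cube has at most $2^{CD^2}$ mesh candidates, and at most $2^{2^dD}$ merged candidates for each choice of cuts of its children. Each evaluation takes time linear in the volume of the cube. The probes and medians take time $m^dL\zeta^{-C}$ per scale, since $I_h$ is a sum of integrals of piecewise polynomials with boundedly many pieces. So one run takes time $m^dL^{\zeta^{-C}}$.

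By Appendix \ref{app:reduce}, \eqref{eq:expected} extends to arbitrary $b$ on $V$, in time $p(\log p)^{\zeta^{-C}}$. Replace $\zeta$ by $\zeta/(2C)$. By Markov's inequality, one run then satisfies \eqref{eq:segment} with probability at least $1/2$. We return the best of $t$ independent runs.
\end{proof}

\section{Conclusion}

On lattices of every fixed dimension, the $\ell_0$-gradient objective can be minimized to any fixed relative accuracy in near-linear time. For undersampled measurements, the same accuracy is reached under the isometry condition that Xu and Fan introduced for estimation, with a tolerance proportional to $\varepsilon$. The only random choice is a translation of the dyadic grid. Trying all translations gives a deterministic algorithm with $p^2$ in place of $p$ in the running time.

The proof uses the quadratic loss to simplify the data and to locate the values. It does not apply to arbitrary vertex costs. It also does not show that the factor $1+\varepsilon$ can always be confined to the penalty term, as the factor $2$ is for alpha expansion. Other open questions are whether near-linear time is possible in every dimension for the piecewise-smooth Mumford--Shah model, and how far the dependence on $\varepsilon$ can be reduced.

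\appendix

\section{Proof of the thresholding lemma}\label{app:haar}

\begin{proof}[Proof of Lemma \ref{lem:haar}]
(a) The identity follows from orthogonality. A retained detail has at most $C\ell(q)^{d-1}\le C\|D_qr\|^2/\tau$ jumps, and we sum over $q$.

(b) A discarded detail is constant on each child of $q$, so $\|D_qr\|_\infty\le C\sqrt{\tau/\ell(q)}$. It has mean zero on $q$. For any $U\subset V$, therefore,
\[|\langle D_qr,\1_U\rangle|\le C\sqrt{\tau/\ell(q)}\,\min\big(|q\cap U|,|q\setminus U|\big).\]
By Lemma \ref{lem:paths}(b), the minimum is at most $2\ell(q)$ times the number of edges of $\partial U$ inside $q$. Sum over the boxes of each level, and then over the geometric sequence of values $\ell=\ell(q)$:
\[|\langle r-v,\1_U\rangle|\le C\sqrt\tau\sum_\ell\ell^{-1/2}\min\big(|U|,\ell|\partial U|\big)\le C\sqrt{\tau|U||\partial U|}.\]
Write $z=\sum_\alpha\alpha\1_{U_\alpha}$ in terms of its level sets. Then $\sum\alpha^2|U_\alpha|=\|z\|^2$ and $\sum|\partial U_\alpha|=2P(z)$, and Cauchy--Schwarz gives (b).

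(c) We have $\|D_q(r+r')\|\le2\max(\|D_qr\|,\|D_qr'\|)$, and likewise for the means. If $q$ is retained in $\cH_\tau(r+r')$ and the maximum is $\|D_qr\|$, then $q$ is retained in $\cH_{\tau/4}r$. Square and sum.
\end{proof}

\section{Reduction to a torus with bounded jump density}\label{app:reduce}

We take $\lambda=1$. We show that if \eqref{eq:expected} can be achieved on tori satisfying \eqref{eq:spread}, then it can be achieved for all data on $V$, with a larger constant. Constant data are returned unchanged.

\subsection*{From the lattice to a torus}
Choose a power of two $m\in[4N/\zeta,8N/\zeta)$, and write $m=kN+2r$ with $k$ even and $0\le r<N$. Then $k\ge2/\zeta$. Form a cyclic sequence of length $m$ from $k$ blocks, alternately $(1,\dots,N)$ and $(N,\dots,1)$, followed by $(1,\dots,r,r,\dots,1)$. Consecutive terms differ by at most one. Each value occurs at most $k+2$ times, and so does each step between two given adjacent values.

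Applying this sequence in each coordinate maps the torus onto $V$. Pulling back vectors along this map multiplies squared distances and jump counts by at most $(k+2)^d$. The torus contains $k^d$ disjoint reflected copies of $V$. Solve the pulled-back problem, and keep the best restriction $\hat x$ to one of these copies. Then
\[\E F_b(\hat x)\le(1+2/k)^d\big(\min F_b+C\zeta P(b)\big),\]
which gives \eqref{eq:expected} because $\min F_b\le P(b)$.

\subsection*{Removing dense cubes}
Now let $b$ be any vector on the torus, and put $T_0=8d/\zeta$. Go through the cubes of the untranslated dyadic decomposition, other than the torus itself, in increasing order of side. Whenever the current data have more than $T_0\ell^{d-1}$ jumps inside a cube $Q$ of side $\ell$, \emph{record} $Q$. This means that we save the current data on $Q$ as a separate instance on a torus of side $\ell$, and then overwrite the data on $Q$ by zero. Necessarily $\ell>T_0/d\ge4$. The data left at the end form one more instance. The total size of the instances is at most $m^d(1+\log m)$.

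Each overwriting lowers the number of jumps by at least $(T_0-2d)\ell^{d-1}$. Hence
\[\Sigma:=\sum_{Q\text{ recorded}}\ell^{d-1}\le2P(b)/T_0.\]
Counting the jumps created by overwriting and by wrapping around, the instances have at most $P(b)+3d\Sigma\le2P(b)$ jumps in total.

Once a dyadic cube of side $\ell$ has been examined, it never again has more than $T_0\ell^{d-1}$ jumps inside it. So in each instance, at most $(T_0+d)\ell^{d-1}$ jumps are based in any proper dyadic subcube of side $\ell$. A ball is covered by boundedly many such subcubes of at most comparable side. Thus every instance satisfies \eqref{eq:spread} with $T=CT_0$.

Assign each vertex to the smallest instance containing it. In each instance, the data equal $b$ at the assigned vertices and zero elsewhere. Restrict a minimizer of $F_b$ to the assigned vertices and extend it by zero. This shows that the optimal values of the instances add up to at most $\min F_b+3d\Sigma$.

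Conversely, given a solution of each instance, use it on the vertices assigned to that instance. The resulting value of $F_b$ is at most the sum of the objectives plus $2d\Sigma$. Since $5d\Sigma\le2\zeta P(b)$, adding \eqref{eq:expected} over the instances proves \eqref{eq:expected} for $b$.

\end{document}
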